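# Tight Worst-Case Generalization Rates for Weight Decay under Gradient–Weight Non-Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (CVPR 2025) explain the benefit of weight decay through a non-alignment hypothesis: the cosine between the gradient and the weights stays below some $\delta<1$ during training. We determine how much this hypothesis can yield. Consider smooth Lipschitz losses, bounded initialization, the learning rates of that paper, a fixed $\delta\in(0,1)$, a decay rate $1-\alpha\le T^{-1/2}$, and $C\le T\le cn^2$ iterations on $n$ samples. The worst-case population gradient over non-aligned runs then has exact order

$$T^{-1/4}+\min\Big\{1,\frac Tn\Big\}\min\Big\{1,\frac{T^{-3/4}}{1-\alpha}\Big\}.$$

The same formula holds for SGD and for SignSGD with momentum, each measured in its own norm and cosine. In this worst-case sense, the reported advantage of SGD disappears at equal decay rates. In the two large-decay regimes of Sun et al., we also show that their factors $(1-\delta)^{-1/2}$ and $(1-\delta)^{-1}$ are sharp. Finally, once $T\ge n$, the optimal guarantee for SGD is the one that the hypothesis already gives to the untrained zero vector. The lower bounds use explicit losses in dimension $O(n^3)$.

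## 1. Introduction

Given an i.i.d. sample $S=(\xi_1,\dots,\xi_n)$ from a distribution $\mathcal D$, training minimizes the empirical risk

$$f_S(w):=\frac1n\sum_{i=1}^n f(w;\xi_i),\qquad w\in\mathbb R^d,$$

in place of the population risk $f(w):=\mathbb E_{\xi\sim\mathcal D}f(w;\xi)$. For nonconvex losses, success is commonly measured by the size of $\nabla f$ along the run.

### 1.1. Weight Decay and Non-Alignment

> **Algorithm 1 (SGDW).** Given $\gamma>0$, $\alpha\in(0,1]$ and $w^1$, for $t=1,2,\dots$:
> 1. draw $i_t$ uniformly from $[n]$ and set $g^t=\nabla f(w^t;\xi_{i_t})$;
> 2. set $w^{t+1}=\alpha w^t-\gamma g^t$.

Sun, Huang, Shen, Xu and Wang [13] analyze this method through the alignment parameter

$$\delta_T:=\max_{t\le T}\frac{|\langle\nabla f_S(w^t),w^t\rangle|}{\|\nabla f_S(w^t)\|\,\|w^t\|},\qquad 0/0:=0. \tag{1}$$

They bound the population gradient for a small and a large decay rate, give analogous bounds for SignSGD with weight decay (SignSGDW), and observe small alignment in experiments. They conclude that weight decay improves generalization when $\delta_T$ stays away from one, and that SGDW generalizes better than SignSGDW.

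Both conclusions come from comparing upper bounds. It is not evident that those bounds can be attained, because a hard example must overfit while keeping its gradient at an angle to its weights at every step.

### 1.2. Contributions

The following results hold for smooth Lipschitz losses with bounded initialization, at the learning rates of [13].

- We find the exact worst-case rate of SGDW as a joint function of $n$, $T$, the decay rate and the alignment level $\delta$. The range covered is (2), and it allows $\delta\to1$ as well as small $\delta$ (Theorem 1).
- We show how non-alignment can arise from noise. A problem with a small enough training gradient becomes non-aligned after adding coordinates that do not interact with it (Lemma 2).
- We find the exact rate of SignSGDW for $C\le T\le cn^2$ and $\delta$ bounded away from zero. For $\delta\to1$, a logarithmic window of decay rates is excluded (Theorem 2). For fixed $\delta$, the two algorithms have the same rate (Corollary 2).

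The table specializes these results to the four regimes of [13], for $C\le T\le cn^2$ and $\delta$ bounded away from zero. Here $q:=\min\{1,T/n\}$, and errors of SignSGDW are $\ell_1$ norms divided by $\sqrt d$.

| Method | $1-\alpha$ | Bound stated in [13] | Exact order |
|---|---|---|---|
| SGDW | $\le\frac1{2T}$ | $T^{-1/4}+\sqrt{T/n}$ | $T^{-1/4}+q$ |
| SGDW | $T^{-1/2}$ | $\frac{T^{-1/4}}{\sqrt{1-\delta}}+\frac{T^{1/4}}{\sqrt n}$ | $\min\{1,\frac{T^{-1/4}}{\sqrt{1-\delta}}\}$ |
| SignSGDW | $\le\frac1T$ | $T^{-1/4}+\frac{T^{3/4}}{\sqrt n}$ | $T^{-1/4}+q$ |
| SignSGDW | $T^{-3/4}$ | $\frac{T^{-1/4}}{1-\delta}+\sqrt{\frac{T}{dn}}$ | $\min\{1,\frac{T^{-1/4}}{1-\delta}\}+q$ |

The sign bounds of [13] do not assume bounded gradients. Our sign upper bounds therefore concern a smaller class, while our lower bounds apply to theirs.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\operatorname{avg}_t$ for $\frac1T\sum_{t=1}^T$. We use $\operatorname{Sign}(0)=0$. Fix $\delta_0\in(0,1/2]$. The constants $c,C>0$ and those in $\lesssim$ and $\asymp$ depend only on $\delta_0$.

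## 2. Additional Related Works

**Weight decay.** Noise and decay balance at a weight norm of order $\sqrt{\gamma/\lambda}$ in normalized networks, where $\lambda=(1-\alpha)/\gamma$ [9, 17]. One block in Lemma 2 uses this familiar balance. Decay confines sign-type methods to an $\ell_\infty$ ball [4, 18], and constant decay can keep the iterates away from minimizers even on quadratics [2]. We know of no earlier lower bound under a hypothesis on (1).

**Nonconvex optimization and generalization.** Our descent arguments follow [8] for SGD and [5, 14] for momentum. Optimization lower bounds of order $T^{-1/4}$ are known for SGD [6] and for SignSGD with momentum [15], without an alignment constraint. The generalization analysis of [13] rests on Lei [10], who exploits the fact that a run does not depend on unsampled points. Lemma 3 uses the same fact and adds a dependence on the weight norm.

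**Overfitting constructions.** We borrow two ideas from convex lower bounds. Feldman [7] hides a bad solution among exponentially many separated directions. The works [1, 11, 12, 16] steer gradient methods to such solutions, with [11, 12, 16] recording the sample in the iterate. Their steering uses nonsmooth losses. Ours must use a loss of bounded smoothness, resist the decay, and respect the alignment constraint.

## 3. Gradient Noise Can Produce Non-Alignment

### 3.1. Assumptions

**Assumption 1.** Each $f(\cdot;\xi)$ has a $1$-Lipschitz gradient.

**Assumption 2.** $\|\nabla f(w;\xi)\|\le1$ for all $w$ and $\xi$.

**Assumption 3.** $\|w^1\|\le1$ and $\mathbb E[f_S(w^1)-\inf f_S]\le1$.

Let $\mathcal P$ be the class of problems $(d,\mathcal D,f,w^1)$ satisfying these assumptions. They imply Assumptions 1–3 of [13] with $L=G=\sigma=1$. Some bound on $w^1$ is needed, since a huge initial value in an unused coordinate makes $\delta_T$ small and changes nothing else.

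In Sections 3 and 4 we set

$$\gamma=T^{-1/2},\qquad \alpha=1-\gamma\lambda,\qquad k:=\max\{\lambda,\gamma\},\qquad \varepsilon:=\frac{\delta}{\sqrt{1-\delta}}\,T^{-1/4},$$

and work in the range

$$0\le\lambda\le1,\qquad \delta_0\sqrt k\le\delta\le1,\qquad C\le T\le c\,\delta^4n^2. \tag{2}$$

Division of a positive number by zero gives $+\infty$. Write $\mathcal E:=\{\delta_T\le\delta\}$.

### 3.2. Consequences and a Converse

**Lemma 1.** *For every problem in $\mathcal P$ and parameters satisfying (2),*

$$\operatorname{avg}_t\mathbb E\big[1_{\mathcal E}\|w^t\|\big]\lesssim\min\{\lambda^{-1/2},\varepsilon/\lambda\},\qquad \operatorname{avg}_t\mathbb E\big[1_{\mathcal E}\|\nabla f_S(w^t)\|\big]\lesssim T^{-1/4}+\min\{\sqrt\lambda,\varepsilon\}.$$

For the converse, let $\mathcal D$ be uniform on $[N]$, where $N:=n^3$. Call $S$ *simple* if its points are distinct. This has probability at least $1-1/(2n)$.

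A *core* is a loss $f_0(u;j)$, $j\in[N]$, started at $u^1=0$, which has a $1$-Lipschitz gradient and satisfies

$$\|\nabla f_0\|\le\tfrac12,\qquad f_0(0;j)-\inf_u f_0(u;j)\le\tfrac12.$$

We denote its empirical risk by $f_{0,S}$ and its population risk by $f_0(u)$.

**Lemma 2.** *Assume (2). Suppose that every run of SGDW on a core with simple $S$ satisfies $\|\nabla f_{0,S}(u^t)\|\le\delta_0\varepsilon/1024$ for all $t\le T$. Then adding a loss in $2N$ new coordinates gives a problem in $\mathcal P$ such that:*

1. *$\Pr(\mathcal E\mid S)\ge1-Te^{-T^{1/4}/4}$ for every simple $S$;*
2. *$\|\nabla f(w^t)\|\ge\delta_0T^{-1/4}/512$ for all $t\le T$.*

Half of the new coordinates have a relatively large norm and a small gradient. The other half have the opposite profile. Noise sustains both, and neither changes the trajectory of the core. Thus a small measured cosine is compatible with a core whose gradient is exactly parallel to its weights.

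## 4. How Much Weight Decay Can Improve Generalization

### 4.1. Setup

Since $\delta_T$ is random, we interpret a bound involving it as a guarantee on the runs where $\delta_T\le\delta$. The best such guarantee is

$$\mathcal R:=\sup_{\mathcal P}\ \mathbb E\big[1_{\mathcal E}\operatorname{avg}_t\|\nabla f(w^t)\|\big].$$

In all our hard examples, $\Pr(\mathcal E)\to1$ as $T\to\infty$. The same orders therefore result from conditioning on $\mathcal E$ among problems with $\Pr(\mathcal E)\ge1/2$. The examples may depend on $n,T,\lambda,\delta$.

The next two lemmas bound the gap between population and empirical gradients from both sides.

**Lemma 3.** *Under Assumptions 1 and 2, let $w$ be determined by $i_1,\dots,i_T$ and $\xi_{i_1},\dots,\xi_{i_T}$. For any event $\mathcal A$,*

$$\mathbb E\big[1_{\mathcal A}\|\nabla f(w)-\nabla f_S(w)\|\big]\le\frac2{\sqrt n}+2q\,\mathbb E\big[1_{\mathcal A}\min\{1,\|w\|\}\big].$$

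**Lemma 4.** *Assume (2), $\lambda\le2^{-9}$ and $0<M\le1/2$. There is a core on $\mathbb R^{7N}$ such that, for every simple $S$,*

$$\|\nabla f_{0,S}(u^t)\|\le37kM\quad\text{on every run, for } t\le T,$$

$$\mathbb E\big[\|\nabla f_0(u^t)-\nabla f_{0,S}(u^t)\|\,\big|\,S\big]\ge c\,qM\quad\text{for } T/2\le t\le T.$$

The first inequality is what allows Lemma 2 to be applied. The core overfits without ever having a training gradient much larger than what is needed to move and to offset the decay.

### 4.2. Main Results for SGDW

**Theorem 1.** *There are $c,C>0$ such that, throughout the range (2),*

$$\mathcal R\asymp T^{-1/4}+\min\{\sqrt\lambda,\varepsilon\}+q\min\Big\{1,\frac{\varepsilon}{\lambda}\Big\}.$$

*The lower bound holds in dimension $O(n^3)$.*

The three terms are the stochastic optimization error, the bias caused by decay, and overfitting. Decay starts to reduce the last term when $\lambda$ exceeds $\varepsilon$. For fixed $\delta$, this threshold is $1-\alpha\asymp T^{-3/4}$, strictly between the two regimes studied for SGDW in [13]. Within (2), smaller alignment lowers the threshold in proportion to $\delta$.

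At $\lambda=1$, the term $T^{1/4}/\sqrt n$ of [13] can be removed, and the remaining term cannot be improved. The next result explains why this regime looks so favorable.

**Corollary 1.** *Assume (2). Every problem in $\mathcal P$ satisfies*

$$\Pr(\mathcal E)\,\|\nabla f(0)\|\lesssim\min\{1,\varepsilon/\lambda\}.$$

*If $T\ge n$ or $\lambda=1$, then $\mathcal R\asymp\min\{1,\varepsilon/\lambda\}$.*

In these regimes, no analysis under Assumptions 1–3 and non-alignment can give SGDW a better order of guarantee than the zero vector already has. The improvement over small decay reflects the fact that the hypothesis selects problems whose origin is nearly stationary.

## 5. Extension to Sign-Based Algorithms

> **Algorithm 2 (SignSGDW).** Start from $w^1=m^0=0$. For $t=1,2,\dots$:
> 1. draw $g^t$ as in Algorithm 1;
> 2. set $m^t=\theta m^{t-1}+(1-\theta)g^t$;
> 3. set $w^{t+1}=\alpha w^t-\gamma\operatorname{Sign}(m^t)$.

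As in [13], take $1-\theta=T^{-1/2}$ and $\gamma=d^{-1/2}T^{-3/4}$. The alignment parameter and the worst-case error become

$$\delta_T:=\max_{t\le T}\frac{|\langle\nabla f_S(w^t),w^t\rangle|}{\|\nabla f_S(w^t)\|_1\|w^t\|_\infty},\qquad \mathcal R^{\rm sign}:=\sup_{\mathcal P,\ w^1=0}\mathbb E\Big[1_{\mathcal E}\operatorname{avg}_t\frac{\|\nabla f(w^t)\|_1}{\sqrt d}\Big].$$

Put $\beta:=1-\alpha$ and $r:=T^{-3/4}/\beta$.

### 5.1. Generalization of SignSGDW

**Theorem 2.** *There are $c,C>0$ such that, for $0\le\beta\le T^{-1/2}$, $\delta_0\le\delta\le1$ and $C\le T\le cn^2$,*

$$T^{-1/4}+q\min\{1,r\}\ \lesssim\ \mathcal R^{\rm sign}\ \lesssim\ \min\Big\{1,\frac{T^{-1/4}}{1-\delta}\Big\}+q\min\{1,r\}.$$

*The right side is the exact order if $\beta\ge(\log T)/T$. The left side is the exact order if $\beta\le1/T$. The lower bounds hold in dimension $O(n^3)$.*

At the large decay rate of [13] we have $r=1$, so that choice does not reduce worst-case overfitting.

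The proof also shows that the second bound in [13, Theorem 4] cannot hold as printed with a dimension-free constant. For $T=n$ and $\beta=T^{-3/4}$, the example in Appendix E.3 has $d\ge n^3$ and $\delta_T\le1/2$ on every run. This holds whether $\delta_T$ is defined with $\nabla f_S$ or, as printed there, with $\nabla f$. Its expected $\ell_1$ error is at least $c\sqrt d$, whereas the printed bound is $O(\sqrt d\,n^{-1/4}+1)$. That bound's second term needs a factor $\sqrt d$.

### 5.2. Comparison with SGDW

**Corollary 2.** *Fix $\delta\in(0,1)$. With all constants depending only on $\delta$, for $0\le1-\alpha\le T^{-1/2}$ and $C\le T\le cn^2$,*

$$\mathcal R\asymp\mathcal R^{\rm sign}\asymp T^{-1/4}+\min\Big\{1,\frac Tn\Big\}\min\Big\{1,\frac{T^{-3/4}}{1-\alpha}\Big\}.$$

This follows from Theorems 1 and 2 with $\delta_0=\min\{\delta,1/2\}$ and $\lambda=(1-\alpha)\sqrt T$.

The comparison in [13] gives SGDW the decay rate $T^{-1/2}$ and SignSGDW the decay rate $T^{-3/4}$. At equal decay rates and fixed $\delta$, their worst-case orders coincide.

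## 6. Conclusion

We have matched upper and lower bounds for weight decay under non-alignment, for smooth Lipschitz losses at the learning rates of [13]. The results are worst-case statements and do not contradict the benefits observed on particular networks. They leave open other learning rates, horizons beyond $cn^2$, alignment levels below our stated ranges, and the limit $\delta\to1$ for SignSGDW when $1/T<1-\alpha<(\log T)/T$.

## Appendix A. Common Tools

Define

$$\ell(s)=\begin{cases}3/2-s,&s\le1,\\(2-s)^2/2,&1\le s\le2,\\0,&s\ge2,\end{cases}\qquad H(s)=\begin{cases}s^2/2,&0\le s\le1/4,\\s/4-1/32,&s\ge1/4.\end{cases}$$

Both $\ell$ and $H(\|\cdot\|)$ are nonnegative and have $1$-Lipschitz gradients. Their gradient norms are at most $1$ and $1/4$, respectively.

Fix a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$, vanishes on $[1,\infty)$, and has $|\chi'|\le3$.

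Let $D=6N$. A random vector in $\{\pm D^{-1/2}\}^D$ has inner product above $1/2$ with a fixed such vector with probability at most $e^{-D/8}\le2^{-N}$, by Hoeffding's inequality. Greedy selection therefore gives vectors $u_B\in\{\pm D^{-1/2}\}^D$, indexed by $B\subseteq[N]$, with

$$\langle u_B,u_{B'}\rangle\le1/2\qquad(B\ne B').$$

When $\mathcal D$ is uniform on $[N]$, write

$$j_t=\xi_{i_t},\qquad \tau=\lfloor T/4\rfloor\ge T/5,\qquad A=\{j_1,\dots,j_\tau\}.$$

For $|B|\le n$, put $\omega_B(j)=1\{j\in B\}-|B|/n\in[-1,1]$. For simple $S$,

$$\frac1n\sum_i\omega_A(\xi_i)=0,\qquad \frac1N\sum_{j}\omega_A(j)\le-\frac{|A|}{2n},\qquad \mathbb E[|A|\mid S]\ge n(1-e^{-\tau/n})\ge\frac{qn}{10}. \tag{3}$$

## Appendix B. Proofs for Section 3

### B.1. Proof of Lemma 1

Let $F=f_S+\frac\lambda2\|\cdot\|^2-\inf f_S$. Then $F\ge\frac\lambda2\|\cdot\|^2$, the gradient of $F$ is $2$-Lipschitz, and $\mathbb EF(w^1)\le3/2$. SGDW is SGD on $F$ with noise variance at most one. Since $\gamma\le1/2$,

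$$\mathbb EF(w^{t+1})\le\mathbb EF(w^t)-\frac\gamma2\mathbb E\|\nabla F(w^t)\|^2+\gamma^2.$$

Summing and using $\gamma^2T=1$ gives

$$\operatorname{avg}_t\mathbb E\|\nabla F(w^t)\|^2\le5\gamma,\qquad \lambda\,\mathbb E\|w^t\|^2\le5. \tag{4}$$

Suppose $\lambda>0$ and $\delta<1$; otherwise (4) suffices. Let $J_t=1\{\delta_t\le\delta\}$. This sequence is nonincreasing, and $J_t$ is determined before $i_t$ is drawn. When $J_t=1$, expanding the square gives

$$\|\nabla F(w^t)\|^2\ge(1-\delta)\big(\|\nabla f_S(w^t)\|^2+\lambda^2\|w^t\|^2\big).$$

On the same event,

$$\begin{aligned}\mathbb E_{i_t}\|w^{t+1}\|^2&\le\alpha\|w^t\|^2+2\gamma\delta\|\nabla f_S(w^t)\|\|w^t\|+\gamma^2\\&\le\Big(1-\frac{\gamma\lambda}2\Big)\|w^t\|^2+\frac{2\gamma\delta^2}{\lambda(1-\delta)}\|\nabla F(w^t)\|^2+\gamma^2.\end{aligned}$$

Multiply by $J_t$, use $J_{t+1}\le J_t$, take expectations and sum. By (4),

$$\operatorname{avg}_t\mathbb E\big[J_t\|w^t\|^2\big]\le\frac{4\gamma}\lambda+\frac{20\varepsilon^2}{\lambda^2}\lesssim\frac{\varepsilon^2}{\lambda^2}.$$

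The last step uses $\delta\ge\delta_0\sqrt\lambda$. Together with (4) and $1_{\mathcal E}\le J_t$, this proves the first claim. The second follows from $\|\nabla f_S(w)\|\le\|\nabla F(w)\|+\lambda\|w\|$. ∎

### B.2. Proof of Lemma 2

Set $\sigma=\delta_0/128$. Add variables $a,b\in\mathbb R^N$ with loss and initial values

$$\tfrac18\ell(a_j)+H(\|b-\sigma e_j\|),\qquad a^1=\tfrac1{16}\sqrt{\gamma/k}\,e_1,\qquad b^1=\tfrac12\sigma\sqrt\gamma\,e_1.$$

This loss is nonnegative and has a $1$-Lipschitz gradient. Its gradient norm and initial value are at most $1/2$. The combined problem thus belongs to $\mathcal P$.

Choose $c$ in (2) small enough that

$$n^{-1/2}\le\sigma\delta\sqrt\gamma/2. \tag{5}$$

In particular, $\gamma n\ge16$.

**The block $a$.** Its coordinates stay nonnegative. We claim $\|a^t\|^2\ge\gamma/(256k)$ for all $t$. If $a^t_{j_t}\le1$, induction gives

$$\|a^{t+1}\|^2\ge\alpha^2\|a^t\|^2+\frac{\gamma^2}{64}\ge(1-2\gamma k)\frac{\gamma}{256k}+\frac{\gamma^2}{64}\ge\frac\gamma{256k}.$$

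Otherwise $\|a^{t+1}\|\ge\alpha\ge1/16$, which also suffices. For simple $S$, we have $\|\nabla_af_S\|\le1/(8\sqrt n)$.

**The block $b$.** Write $b^t=\sigma v^t$ and $\mu=\alpha-\gamma\in[1-2\gamma,1-\gamma]$. By induction, $v^t\ge0$ and $\|v^t\|_1\le1$, the argument of $H$ stays in its quadratic region, and

$$v^{t+1}=\mu v^t+\gamma e_{j_t},\qquad \|v^{t+1}\|^2=\mu^2\|v^t\|^2+\gamma^2+2\mu\gamma v^t_{j_t}. \tag{6}$$

Since $\mu^2\ge1-4\gamma$, induction also gives $\|v^t\|\ge\sqrt\gamma/2$.

The population gradient in $b$ is $\sigma(v^t-\mathbf 1/N)$. For simple $S$, the empirical gradient is $\sigma(v^t-p_S)$, where $p_S=\frac1n\sum_ie_{\xi_i}$ has norm $n^{-1/2}$. By (5), both gradients have norm at least $\sigma\sqrt\gamma/4$. This proves item 2.

Now fix a simple $S$, and let

$$Y_t=\sum_{s<t}\mu^{2(t-1-s)}\min\{v^s_{j_s},2\sqrt\gamma\},\qquad h=\frac1{2\sqrt\gamma}.$$

The conditional mean of $v^s_{j_s}$ is at most $1/n$. Using $e^x\le1+2x$ on $[0,1]$ successively gives

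$$\mathbb Ee^{hY_t}\le e^{2h/(\gamma n)}\le e^{h/2}.$$

Hence, except with probability $Te^{-T^{1/4}/4}$, all $Y_t$ with $t\le T$ are at most one. On that event, unrolling (6) shows inductively that

$$\|v^t\|^2\le\gamma/4+\gamma+2\gamma Y_t\le4\gamma.$$

**The angle.** Work on this event and fix $t$. Let $G_b=\|\nabla_bf_S\|$ and $G_u=\|\nabla_uf_S\|$. The preceding bounds, (2) and (5) give

$$\|b\|\le32\sigma\sqrt k\,\|a\|\le\frac\delta4\|a\|,\qquad \|\nabla_af_S\|\le\frac\delta4G_b.$$

Therefore

$$|\langle\nabla f_S,w\rangle|\le\frac\delta2G_b\|a\|+G_u\|u\|\le\sqrt{\delta^2G_b^2/4+G_u^2}\;\|w\|.$$

The hypothesis on the core and $G_b\ge\sigma\sqrt\gamma/4$ imply $(1-\delta)G_u^2\le\delta^2G_b^2/4$. Thus $(1-\delta^2)G_u^2\le\delta^2G_b^2/2$. The square root is consequently at most $\delta\sqrt{G_b^2+G_u^2}\le\delta\|\nabla f_S\|$, which proves item 1. ∎

## Appendix C. Proofs of Lemmas 3 and 4

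### C.1. Proof of Lemma 3

Condition on the indices and let $I=\{i_1,\dots,i_T\}$, so $|I|\le qn$. Put $\zeta_i(w)=\nabla f(w;\xi_i)-\nabla f(w)$.

Given the samples indexed by $I$, the vectors $\zeta_i(w)$ with $i\notin I$ are independent and centered, with second moments at most one. Hence

$$\mathbb E\Big\|\frac1n\sum_{i\notin I}\zeta_i(w)\Big\|\le n^{-1/2}.$$

Each $\zeta_i$ is $2$-Lipschitz and has norm at most $2$. It follows that

$$\Big\|\frac1n\sum_{i\in I}\zeta_i(w)\Big\|\le\Big\|\frac1n\sum_{i\in I}\zeta_i(0)\Big\|+2q\min\{1,\|w\|\}.$$

The first term on the right has expectation at most $n^{-1/2}$. Adding the two contributions proves the lemma. ∎

### C.2. Proof of Lemma 4

We construct a loss $\tilde f$ at scale one and then set $f_0(u;j)=M^2\tilde f(u/M;j)$. This multiplies trajectories and gradients by $M$ and preserves smoothness.

**The loss.** Take $T$ large enough that $k\le2^{-9}$, and let $K=32k\le1/16$. Write $u=(x,y)\in\mathbb R^N\times\mathbb R^D$. Let $\mathcal X$ be the set of points of $T^{-1}\mathbb Z_{\ge0}^N$ with coordinate sum $\tau/T$. Define $V(0)=Q(0)=0$ and

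$$V'(s)=\min\{s/4,\ K\max\{1-s,-1\}\},\qquad Q'(s)=\max\{0,\min\{s,6-s\}\}.$$

For a small absolute constant $\kappa\le2^{-9}$, set

$$\begin{aligned}\tilde f(u;j)={}&\gamma\ell(x_j)-\frac\kappa T\sum_{\bar x\in\mathcal X}\chi\big(4T\|(x-\bar x,y)\|\big)\langle u_{\operatorname{supp}\bar x},y\rangle-V(\|y\|)\\&+\kappa\sum_{|B|\le n}\omega_B(j)\,\chi(4\|y-u_B\|)\langle u_B,y\rangle-\lambda Q(\|u\|).\end{aligned}$$

In order, the five terms record the sampled points, seed a direction, amplify it, create the gradient gap, and cancel the decay.

Within each sum, the supports are disjoint. Each sum therefore has Hessian $O(\kappa)$. The remaining terms have total smoothness at most $\gamma+1/4+\lambda$. So $\nabla\tilde f$ is $1$-Lipschitz for small $\kappa$.

The fourth term has gradient norm at most $16\kappa\le1/32$. The other four together have gradient norm at most

$$\gamma+4\kappa/T+K+3\lambda\le37k. \tag{7}$$

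Since $V\le K$ and $Q\le9$, we also have $\tilde f(0;j)-\inf\tilde f(\cdot;j)\le44k+2\kappa\le1$. Thus $f_0$ is a core.

For simple $S$, the fourth term has identically zero empirical average near the ray through $u_A$, and it vanishes near $y=0$. We show next that $y^t$ stays on this ray, so (7) gives the first claim.

**Recording and seeding.** While $\|u\|\le3$, the last term cancels weight decay exactly. The following description holds by induction and keeps $\|u^t\|\le\sqrt5$.

The first term gives $x^t=T^{-1}\sum_{s<t}e_{j_s}$. For $t\ne\tau+1$, this point is at distance at least $1/T$ from $\mathcal X$, so the second term vanishes nearby. Up to time $\tau+1$ we have $y^t=0$. At that time the gradient of the second term is $(0,-\kappa u_A/T)$. Hence $y^{\tau+2}=\kappa T^{-3/2}u_A$.

The ray through $u_A$ is at distance at least $\sqrt3/2$ from every other $u_B$. So only $B=A$ can contribute to the fourth term. We obtain $y^t=\rho_tu_A$ with

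$$\rho_{t+1}=\rho_t+\gamma V'(\rho_t)-\gamma\kappa\,\psi(\rho_t)\,\omega_A(j_t),\qquad \psi(s):=\frac{d}{ds}\big[s\chi(4|s-1|)\big].$$

Here $|\psi|\le16$. Moreover, $\psi=0$ outside $(3/4,5/4)$ and $\psi=1$ on $[7/8,9/8]$.

**Amplification.** Let $\rho_*=4K/(1+4K)\le1/5$. Below $\rho_*$, the recursion multiplies $\rho_t$ by $1+\gamma/4$. It therefore enters $[\rho_*,2]$ within $O(\sqrt T\log T)$ steps, and by time $3T/8$ when $T$ is large.

On this interval the drift is $\gamma K(1-\rho_t)$. The noise acts only on $(3/4,5/4)$ and has size at most $\gamma/32$. Hence the interval is invariant.

Condition on $S$ and $j_1,\dots,j_\tau$. By (3), the noise is a martingale difference, so after entry

$$\mathbb E(\rho_{t+1}-1)^2\le(1-\gamma K)^2\,\mathbb E(\rho_t-1)^2+\gamma^2/1024.$$

Using $K\ge32\gamma$, for $t\ge T/2$ we get

$$\mathbb E(\rho_t-1)^2\le e^{-\gamma KT/4}+\frac{\gamma}{1024K}\le e^{-8}+2^{-15}<2^{-7}.$$

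By Chebyshev's inequality, $|\rho_t-1|\le1/8$ with probability at least $1/2$. On that event, (3) shows that the population and empirical $y$-gradients differ by at least $\kappa|A|/(2n)$. Averaging over $A$ gives an expected gap of at least $\kappa q/40$. Rescaling proves the second claim. ∎

## Appendix D. Proofs of Theorem 1 and Corollary 1

Put $U=T^{-1/4}+\min\{\sqrt\lambda,\varepsilon\}$.

**Upper bound.** Combine Lemmas 1 and 3, using $n^{-1/2}\le T^{-1/4}$.

**The first two terms of the lower bound.** Take the one-dimensional core

$$f_0(u;j)=\ell(pu)/3,\qquad p=\min\{\sqrt\lambda,\ \delta_0\varepsilon/1024\}.$$

If $\lambda>0$, induction gives $u^{t+1}=\alpha u^t+\gamma p/3$ and $0\le pu^t\le p^2/(3\lambda)\le1/3$. The gradient has magnitude $p/3$ throughout, which is also true when $\lambda=0$. Lemma 2 now gives $\mathcal R\gtrsim U$.

**The third term.** If $\lambda>2^{-9}$, then $\min\{1,\varepsilon/\lambda\}\le2^9U$ and we are done. Otherwise apply Lemma 4 with

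$$M=\frac{\delta_0^2}{37\cdot1024}\min\{1,\varepsilon/\lambda\}.$$

By (2), $\varepsilon\ge\delta_0\gamma$. Hence $37kM\le\delta_0\varepsilon/1024$, and Lemma 2 applies. Also $kM\le\gamma+\min\{\lambda,\varepsilon\}\le U$. Since all gradient norms are at most one,

$$\mathcal R\ge cqM-CU-Te^{-T^{1/4}/4}\ge cqM-C'U.$$

Together with $\mathcal R\gtrsim U$, this gives $\mathcal R\gtrsim U+qM$. ∎

**Proof of Corollary 1.** Condition (2) implies $U\lesssim\min\{1,\varepsilon/\lambda\}$. Thus Theorem 1 gives $\mathcal R\lesssim\min\{1,\varepsilon/\lambda\}$, with a matching lower bound if $q=1$ or $\lambda=1$.

For the first claim, multiply $\|\nabla f(0)\|\le\|\nabla f(w^t)\|+\|w^t\|$ by $1_{\mathcal E}$ and average. Then apply Lemma 1, the bound on $\mathcal R$, and $\|\nabla f(0)\|\le1$. ∎

## Appendix E. Proof of Theorem 2

Let $W_t=\sum_{s=0}^{t-1}\alpha^s$, with $W_t=0$ for $t\le0$. Every run satisfies $\|w^t\|_\infty\le\gamma W_{t-1}$. In particular,

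$$\beta\|w^t\|_\infty\le\gamma,\qquad \|w^t\|\le r,\qquad \|w^{t+1}-w^t\|\le2T^{-3/4}.$$

### E.1. Upper bound

Write $\Delta^t=m^t-\nabla f_S(w^t)$. With $w^0:=w^1$,

$$\Delta^t=\theta\Delta^{t-1}+\theta\big(\nabla f_S(w^{t-1})-\nabla f_S(w^t)\big)+(1-\theta)\big(g^t-\nabla f_S(w^t)\big).$$

The last terms are martingale differences. Unrolling gives

$$\mathbb E\|\Delta^t\|\le\theta^t+\frac{2T^{-3/4}}{1-\theta}+\sqrt{1-\theta}=\theta^t+3T^{-1/4}.$$

We have $\langle\nabla f_S(w^t),\operatorname{Sign}(m^t)\rangle\ge\|\nabla f_S(w^t)\|_1-2\|\Delta^t\|_1$. On $\mathcal E$, the decay contributes at most $\delta\gamma\|\nabla f_S(w^t)\|_1$ to the descent inequality. Therefore

$$f_S(w^{t+1})\le f_S(w^t)-(1-\delta)\gamma\|\nabla f_S(w^t)\|_1+2T^{-3/4}\|\Delta^t\|+2T^{-3/2}.$$

Sum this on $\mathcal E$ and take expectations:

$$\mathbb E\Big[1_{\mathcal E}\operatorname{avg}_t\frac{\|\nabla f_S(w^t)\|_1}{\sqrt d}\Big]\lesssim\frac{T^{-1/4}}{1-\delta}. \tag{8}$$

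Lemma 3 adds at most $2n^{-1/2}+2q\min\{1,r\}$, and the normalized error never exceeds one. This proves the general upper bound.

If $\beta\le1/T$, then $\beta\|w^t\|_\infty\le\gamma(1-\alpha^T)\le3\gamma/4$. The same argument then holds on every run with $3/4$ in place of $\delta$.

### E.2. Lower bound for the first term

In this subsection, $\xi$ is uniform on $[-1,1]^N$ and $w=(z,y)\in\mathbb R^N\times\mathbb R^N$. Set

$$\eta=\frac{\delta_0}{10},\qquad p=\eta T^{-1/4},\qquad P=\min\Big\{\frac18,\frac{\delta_0p}{20(1-\delta)}\Big\}.$$

Choose $c$ so that $n^{-1/2}\le\eta p/2$. Let $s_*=\gamma\sqrt N/\beta$ if $\beta T\ge\log T$, and $s_*=0$ otherwise. Define

$$f(w;\xi)=-\frac{\langle p\mathbf 1+\xi,z\rangle}{8\sqrt N}+\frac14\ell\big(2+T^{1/4}-\|z\|\big)-P\tanh\Big(\frac{\langle\mathbf 1,y\rangle}{\sqrt N}-s_*\Big).$$

Assumptions 1 and 2 hold. To check Assumption 3, let $\bar\xi=\frac1n\sum_i\xi_i$ and $G=\|p\mathbf 1+\bar\xi\|/(8\sqrt N)\le1/4$. Since $\ell(2-s)\ge\max\{0,s-1/2\}$,

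$$f_S(0)-\inf f_S\le G(T^{1/4}+1/2)+2P.$$

As $\mathbb EG\le(p+n^{-1/2})/8$, the expectation is at most one.

The middle term is inactive along the run, because $\|z^t\|\le T^{1/4}$. Every $y$-derivative is negative. Hence $y^t=\gamma W_{t-1}\mathbf 1$ and $\|w^t\|_\infty=\gamma W_{t-1}$.

**The signs in $z$ nearly cancel.** Condition on the indices. The momentum of $z_l$ at time $t$ is a negative multiple of

$$\sum_i\pi_i(p+\xi_{i,l}),\qquad \pi_i=\sum_{s\le t:\,i_s=i}\theta^{t-s}.$$

These variables are i.i.d. over $l$, and

$$\frac{\|\pi\|_1^2}{\|\pi\|^2}\le\frac{(\sum_{s=0}^{t-1}\theta^s)^2}{\sum_{s=0}^{t-1}\theta^{2s}}\le\frac{1+\theta}{1-\theta}\le2\sqrt T.$$

Ball's theorem [3] states that every hyperplane section of a unit cube has volume at most $\sqrt2$. It follows that $\sum_i\pi_i\xi_{i,l}$ has density at most $1/(\sqrt2\|\pi\|)$. By symmetry, the sign of the momentum has mean at most $\sqrt2\,p\|\pi\|_1/\|\pi\|\le2\eta$ in absolute value.

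Also $\mathbb E|\bar\xi_l|\le n^{-1/2}\le\eta p/2$. By Hoeffding's inequality, except with probability $2Te^{-\eta^2N/2}+e^{-2n^2}$,

$$\Big|\sum_l\operatorname{Sign}(m^t_{z_l})\Big|\le3\eta N\quad(t\le T),\qquad \|\bar\xi\|_1\le\eta pN.$$

The exceptional probability is at most $1/n$ for large $n$.

**The angle.** On this event, $|\langle\mathbf 1,z^t\rangle|\le3\eta N\|w^t\|_\infty$. Put $G_z=\|\nabla_zf_S\|_1\ge(1-\eta)p\sqrt N/8$. Then

$$|\langle\nabla_zf_S,z^t\rangle|\le4\eta\,\frac{p\sqrt N}8\|w^t\|_\infty\le\frac{\delta_0}2G_z\|w^t\|_\infty.$$

The choice of $P$ ensures that $G_y:=\|\nabla_yf_S\|_1\le P\sqrt N$ satisfies $(1-\delta)G_y\le\delta_0G_z/2$. Therefore

$$|\langle\nabla f_S,w^t\rangle|\le\Big(\frac{\delta_0}2G_z+G_y\Big)\|w^t\|_\infty\le\delta(G_z+G_y)\|w^t\|_\infty,$$

so $\mathcal E$ holds.

**The error.** The population $z$-gradient has $\ell_1$ norm $p\sqrt N/8$. This gives $\mathcal R^{\rm sign}\gtrsim T^{-1/4}$.

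If $\beta T\ge\log T$ and $t>T/2$, the argument of $\tanh$ has absolute value $\alpha^{t-1}s_*\le T^{1/4}e^{-\beta(t-1)}\le1$. The population $y$-gradient then has $\ell_1$ norm at least $P\sqrt N/\cosh^2(1)$. Hence

$$\mathcal R^{\rm sign}\gtrsim\min\{1,T^{-1/4}/(1-\delta)\}.$$

### E.3. Lower bound for the overfitting term

Return to the uniform distribution on $[N]$, and let $M=\frac{\delta_0}{40}\min\{1,r\}$. By E.2, we may assume $M\ge6T^{-1/4}$.

Use variables $(x,o,y,z)\in\mathbb R^N\times\mathbb R^T\times\mathbb R^D\times\mathbb R^D$, so $d\le14N$. Put

$$s=\langle\mathbf 1,z\rangle/\sqrt D,\qquad \nu=\gamma\sqrt D\in[T^{-3/4}/2,\ T^{-3/4}].$$

Since $W_\tau\ge\frac12\min\{\tau,1/\beta\}$,

$$2M\le\delta_0\,\nu W_\tau. \tag{9}$$

**The control term.** Consider a time $t\le T$ and a history $j_1,\dots,j_{t-1}$ with at most $n$ distinct values. Assign it the state

$$o_h=\gamma W_{t-h},\qquad x_j=\gamma W_{t-h(j)},\qquad y=\nu W_{t-\tau-1}u_A. \tag{10}$$

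Here $h(j)$ is the first time $j$ occurs, $x_j=0$ if it has not occurred, and $y=0$ for $t\le\tau+1$.

There are finitely many such states. Each determines $t$ through the support of $o$. At $t=\tau+1$ it also determines $A=\operatorname{supp}x$. Using disjoint bumps, choose for each $j$ a smooth compactly supported function $\Pi(x,o,y;j)$ whose gradient at every such state is

$$-\big(\delta_0e_j,\ e_t,\ 1\{t=\tau+1\}u_A\big).$$

**The loss.** Define

$$\Psi(y,s;j)=\chi(\|y\|)+H(|s|)+s\chi(|s|)\big(1-\chi(\|y\|)\big)\sum_{|B|\le n}\omega_B(j)\,\chi\Big(4\Big\|\frac y{\|y\|}-u_B\Big\|\Big),$$

where the last term is zero for $\|y\|\le1/2$. The summands have disjoint supports. So the gradient of $\Psi$ and its Lipschitz constant are bounded by absolute constants. Also $\Psi\ge-1$ and $\Psi(0,0;j)=1$.

For a small absolute constant $\kappa'$ and a sufficiently small $\iota>0$, the loss

$$f(w;j)=\kappa'M^2\Psi(y/M,s/M;j)+\iota\,\Pi(x,o,y;j)$$

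therefore belongs to $\mathcal P$.

**The trajectory.** On the ray $y=\rho u_A$,

$$\nabla_y\Psi=\chi'(\rho)\big(1-s\chi(|s|)\omega_A(j)\big)u_A.$$

This is a nonpositive multiple of $u_A$, and it vanishes for $\rho\ge1$.

By induction, the coordinates of $x$ and $o$ receive only nonpositive gradients, and $y$ receives only nonpositive multiples of $u_A$. Each momentum is zero until its first nonzero gradient and keeps its sign afterwards. Thus (10) holds on every run. All coordinates of $z$ remain equal, and $z^t=0$ for $t\le\tau+1$.

We claim $|s^t|\le2M$. Always $|\partial_s\Psi|\le5$, and $\partial_s\Psi=1/4$ when the unscaled variable satisfies $s\ge M$. After $h\ge4\sqrt T$ consecutive steps in this region, the momentum in $s$ is positive, because

$$(1-\theta^h)/4-5\theta^h>0.$$

From then on $s$ decreases until it leaves the region. Before then it gains at most $\nu$ per step. So $s^t\le M+\nu(4\sqrt T+2)\le2M$. The lower bound is symmetric.

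**The angle.** The following applies to both $\nabla f_S$ and $\nabla f$, for every dataset. The contributions of $\Pi$ and $\Psi$ have disjoint coordinate supports.

The contribution of $\Pi$ has $\ell_1$ norm at least $\iota$. Since $o^t_t=0$ and $y^{\tau+1}=0$, its inner product with $w^t$ is at most $\iota\delta_0\|w^t\|_\infty$ in absolute value.

The contribution of $\Psi$ vanishes for $t\le\tau+1$. Afterwards, it is supported on coordinates where $w^t$ has magnitude at most $2M/\sqrt D$. By (9), this is at most

$$\delta_0\gamma W_\tau\le\delta_0\,o_1^t\le\delta_0\|w^t\|_\infty.$$

Hence $\delta_T\le\delta_0$ on every run.

**The error.** For $t\ge2\tau+1$, equations (9) and (10) give $\|y^t\|\ge M$. Let $S$ be simple and use (3).

- If $|s^t|\le M/2$, the population and empirical $s$-derivatives differ by at least $\kappa'M|A|/(2n)$.
- Otherwise, the empirical $s$-derivative has magnitude $\kappa'M/4$.

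In either case,

$$\|\nabla f(w^t)\|_1+\|\nabla f_S(w^t)\|_1\ge\sqrt D\,\kappa'M\frac{|A|}{4n}.$$

Average this inequality, use (3), and apply (8) with $\delta_0$ in place of $\delta$. We obtain

$$\mathbb E\operatorname{avg}_t\frac{\|\nabla f(w^t)\|_1}{\sqrt d}\ge c\,q\min\{1,r\}-CT^{-1/4}.$$

Combining this with E.2 proves all the lower bounds in Theorem 2. Taking $T=n$ and $r=1$ gives the example described in Section 5.1. ∎
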